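\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rate}{\mathcal{E}}
\newcommand{\afo}{\texttt{All-for-one}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\suf}{\sigma_{\mathrm{suf}}}

\title{Minimax-optimal collaboration for strongly convex\\ personalized learning with heterogeneous clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a client that minimizes its own loss using the stochastic gradients of $N$ clients, under an additive and multiplicative bound on gradient dissimilarity. Philippenko et al.\ (2025) bound the excess loss of the \afo\ algorithm by a \emph{sufficient variance} term multiplied by the condition number $\kappa$. For smooth and strongly convex losses, we replace their bound by an explicit rate, attained by the last iterate of the same algorithm with new weights and step-sizes. The rate removes the factor $\kappa$, and it profits from clients that the earlier criterion discards. For instance, $N$ equally noisy clients that share only their minimizer give a speed-up of order $\max\{\sqrt N,N/\kappa\}$. We prove a lower bound for all algorithms, which matches the rate up to a universal constant whenever no multiplicative constant lies in $(1,2)$. This covers every value that the earlier theorem can exploit. The analysis rests on a descent lemma for the Moreau envelope of the client's loss along the gradients of other clients.
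\end{abstract}

\section{Introduction}

In distributed learning, a client with noisy gradients can train faster by also using the gradients of its peers \cite{mcmahan}. When the clients are heterogeneous, these gradients are biased. Personalized learning must therefore decide whom to collaborate with, and at which point of the training \cite{chayti,even,plsm}.

Formally, there are $N$ clients with losses $R_1,\dots,R_N:\R^d\to\R$. At each of $T$ iterations, client $k$ can compute one stochastic gradient $g_k^t$ of $R_k$. We fix a client $i$, whose goal is to approach the minimizer $\theta^\star$ of $R_i$, and we write $f=R_i-R_i(\theta^\star)$ for its excess loss. Our main object is the update
\begin{equation}\tag{\afo}
\theta^t=\theta^{t-1}-\eta_t\sum_{k=1}^N\alpha_k^t\,g_k^t(\theta^{t-1}),
\end{equation}
where $\alpha^t$ is a probability vector. The losses are $\beta$-smooth and $\mu$-strongly convex, with $\kappa=\beta/\mu$. Heterogeneity is measured by constants $b_k,c_k$ such that $\|\nabla R_k-\nabla R_i\|^2\le b_k^2+c_k\|\nabla R_i\|^2$.

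The best guarantee we know in this setting is Theorem~2 of Philippenko, Le Bars, Scaman and Massouli\'e \cite{plsm}. As long as the excess loss stays above $\varepsilon$, it gives a bound of order
\begin{equation}\label{eq:old}
\kappa\,\frac{\suf^2(\varepsilon)}{\mu T},\qquad\text{where}\qquad
\suf^{-2}(\varepsilon)=\sum_{k=1}^N\sigma_k^{-2}\,\psi\Big(\Big(1-c_k-\frac{b_k^2}{2\mu\varepsilon}\Big)_+\Big).
\end{equation}
Here $\sigma_k^2$ is the gradient variance of client $k$, and the function $\psi$, which satisfies $0\le\psi(x)\le x^2$, depends on the collaboration criterion.\footnote{We write $b_k^2$, as in the proof of Lemma~2 of \cite{plsm}. Their Definition~2 prints $b_k$.}

This bound leaves two questions. The first is whether the factor $\kappa$ is needed. For $c_k=0$ it can be avoided by the usual analysis of SGD with bounded bias, but that argument breaks down once $c_k$ is much larger than $1/\kappa$. The second is whether the sufficient variance is also necessary, and in particular whether clients with $c_k\ge1$ are useless. The lower bound of Even et al.\ \cite{even} concerns $\kappa=1$ and $c_k=0$, so it settles neither question. We show that both answers are negative and identify the correct rate.

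\paragraph{Related works.}
Weighted gradient averaging was analyzed with fixed weights in \cite{chayti,even}, and with weights computed from exact gradient discrepancies in \cite{plsm}. Later works learn the weights from data, either for non-convex losses \cite{kiselman} or through kernel mean embeddings \cite{fermanian}. Others study personalized speed-ups for linear problems \cite{zhang,labbi}. Minimax analyses under other models of heterogeneity appear in \cite{chen,scaman}. To our knowledge, none of these determines the dependence on $\kappa$ and $(c_k)$.

Two negative results delimit our setting. First, \eqref{eq:old} also holds under the Polyak--\L ojasiewicz (PL) condition, where the factor $\kappa$ is unavoidable even for one client \cite{masiha}. Second, the rate for known biases is in general unattainable from samples alone \cite{chakraborty}. We therefore assume strong convexity and, as in \cite{even}, known heterogeneity constants.

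The Moreau envelope was used as a potential for stochastic methods by Davis and Drusvyatskiy \cite{davis}. Envelopes with a time-varying parameter give last-iterate bounds for unbiased SGD in \cite{grimmer,condat,ou}. Our new observation is that this potential also controls steps taken along the gradient of a \emph{different} convex function. The geometric stages that we use are inspired by recursive regularization \cite{allenzhu,foster} and iterative localization \cite{feldman}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that the last iterate of \afo\ attains an explicit rate $\rate_T$ (Theorem~\ref{thm:upper}). For every $\varepsilon>0$, this rate satisfies $\rate_T\le\max\{2\varepsilon,\suf^2(\varepsilon)/(\mu T)\}$, and it can be much smaller.
\item We prove a lower bound for all algorithms (Theorem~\ref{thm:lower}). It matches $\rate_T$ without logarithmic loss for all $N$, $d$, $\kappa$, $(\sigma_k)$ and $(b_k)$, and all $c_k\in[0,1]\cup[2,\infty)$.
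\item An accelerated variant attains the same rate with a transient phase governed by $\sqrt\kappa$ (Theorem~\ref{thm:acc}).
\item We evaluate the rate in three regimes. When $c_k=0$, we also attain it without knowing $(b_k)$, using the gradient discrepancies on which \cite{plsm} relies.
\end{itemize}

Section~\ref{sec:background} gives the assumptions and the descent lemma. Section~\ref{sec:main} contains the collaboration scheme and the main theorems, and Section~\ref{sec:application} applies them. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendix.

\section{Mathematical background: a descent lemma for the Moreau envelope}\label{sec:background}

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\asymp$ means equality up to such constants. The starting point $\theta^0$ is deterministic and satisfies $f(\theta^0)\le\varepsilon^0$. The assumptions are those of the strongly convex case of \cite{plsm}.

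\begin{assumption}[Regularity]\label{a:reg}
Every $R_k$ is $\mu$-strongly convex and has a $\beta$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
Given the past, the vectors $g_k^t(\theta)$, $k\in[N]$, are independent. They satisfy $\E g_k^t(\theta)=\nabla R_k(\theta)$ and $\E\|g_k^t(\theta)-\nabla R_k(\theta)\|^2\le\sigma_k^2$, where $\sigma_k>0$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{a:het}
For all $k$ and $\theta$, $\|\nabla R_k(\theta)-\nabla f(\theta)\|^2\le b_k^2+c_k\|\nabla f(\theta)\|^2$, where $b_k,c_k\ge0$ and $b_i=c_i=0$.
\end{assumption}

The weights enter the analysis through three numbers.

\begin{definition}[Type of an iteration]
Let $a\le1$ and $b,s\ge0$. Iteration $t$ has \emph{type} $(a,b,s)$ if, given the past, the aggregated gradient has mean $\nabla F(\theta^{t-1})$ and variance at most $s^2$. Here $F$ is a $\mu$-strongly convex and $\beta$-smooth function, possibly depending on the past, such that
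\begin{equation}\label{eq:type}
\|\nabla F(\theta)-\nabla f(\theta)\|^2\le b^2+(1-a)\|\nabla f(\theta)\|^2\qquad\text{for all }\theta\in\R^d.
\end{equation}
\end{definition}

Taking $F=\sum_k\alpha_kR_k$ and using Jensen's inequality, deterministic weights $\alpha$ have type $(a,b,s)$ whenever
\begin{equation}\label{eq:abs}
a\le\sum_k\alpha_k(1-c_k),\qquad b^2\ge\sum_k\alpha_kb_k^2,\qquad s^2\ge\sum_k\alpha_k^2\sigma_k^2 .
\end{equation}
We measure progress with the Moreau envelope of $f$ at curvature $h>0$:
\[
M_h(x)=\min_{y\in\R^d}\Big\{f(y)+\frac h2\|x-y\|^2\Big\}.
\]
It is non-decreasing in $h$, and it is at most $\min\{f(x),\frac h2\|x-\theta^\star\|^2\}$.

\begin{property}\label{prop:env}
We have $f\le2M_\beta$. For $h\le\beta$, we have $h\|x-\theta^\star\|^2\le4\kappa M_h(x)$.
\end{property}

\begin{proof}
Smoothness and $\|\nabla f(y)\|^2\le2\beta f(y)$ give $f(x)\le2f(y)+\beta\|x-y\|^2$. Strong convexity gives $h\|x-\theta^\star\|^2\le2h\|x-y\|^2+4(h/\mu)f(y)$. Apply each inequality at the point $y$ that attains the envelope.
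\end{proof}

\begin{lemma}[Descent lemma]\label{lem:descent}
Suppose that iteration $t$ has type $(a,b,s)$ with $a\ge0$, and step-size $\eta\le1/(2\beta)$. For $0<h\le\beta$, define $h^-$ by $1/h^-=1/h+\eta(a+\mu/h)$. Then
\[
\E\big[M_h(\theta^t)\mid\mathrm{past}\big]\le M_{h^-}(\theta^{t-1})+\frac{\eta b^2}2+\frac{h\eta^2s^2}2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:descent}. In the descent lemma of \cite{plsm}, the noise is multiplied by $\beta$, which produces the factor $\kappa$ in \eqref{eq:old}. Here it is multiplied by $h$, which has to reach $\beta$ only at the end of the run. Progress is the increase of the curvature from $h^-$ to $h$. This is possible because $\nabla F$ is monotone, so \eqref{eq:type} can be applied at the proximal point of the iterate instead of the iterate itself.

\section{Staged collaboration and optimal guarantees of convergence}\label{sec:main}

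Iterating Lemma~\ref{lem:descent} gives the cost of multiplying the curvature by at most $8$.

\begin{theorem}[One stage]\label{thm:stage}
Let $0<h\le h'\le\min\{8h,\beta\}$, $a\ge0$, $m=\mu+ah'$ and $n\ge14\kappa$. Starting from $x$, run $n$ iterations of type $(a,b,s)$ with step-size $\eta=7/(nm)$. The resulting point $x^+$ satisfies
\[
\E M_{h'}(x^+)\le M_h(x)+25\Big(\frac{b^2}m+\frac{h's^2}{nm^2}\Big).
\]
\end{theorem}

\begin{proof}
We have $\eta\le1/(2\beta)$. Apply Lemma~\ref{lem:descent} backwards, starting with curvature $h'$ at the last iteration. All the curvatures are at most $h'$, so each application increases the inverse curvature by at least $\eta m/h'=7/(nh')$. The initial curvature is therefore at most $h'/8\le h$. The error terms add up to at most $7b^2/(2m)+49h's^2/(2nm^2)$.
\end{proof}

The best weights depend on the curvature, so they should change during the run. This leads to three quantities, which together replace the sufficient variance.

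\begin{definition}[Resolutions and rate]\label{def:rate}
Let $w_k=T/\sigma_k^2$ and $a_k=(1-c_k)_+$. With $\min\emptyset=\infty$, set
\begin{gather*}
\zeta=\min\Big\{q>0:\ q^2\sum_{k:\,b_k\le q}w_k\ge1\Big\},\qquad
\gamma=\min\Big\{q>0:\ q^2\sum_{k:\,b_k^2\le a_kq^2}a_k^2w_k\ge1\Big\},\\
B(q)=\min\Big\{x\ge0:\ q^2\sum_{k:\,c_k\le1,\ b_k\le x}w_k\ge1\Big\}.
\end{gather*}
The \emph{rate} is
\[
\rate_T=\frac1\mu\int_0^\zeta\min\Big\{\frac{B(q)^2}q,\ \gamma,\ \kappa q\Big\}\,dq .
\]
\end{definition}

The minima exist by right-continuity. Informally, $\zeta/\mu$ is the precision to which all the clients together can locate $\theta^\star$, and $\gamma$ is the smallest gradient of $f$ that they can detect. The value $B(q)$ is the bias one must accept to bring the noise down to $q$ using only clients with $c_k\le1$.

\begin{lemma}\label{lem:compare}
We have $\zeta\le\gamma$. The function $B$ is non-increasing, and $B(q)\ge\zeta$ for $q<\zeta$. For every $\varepsilon>0$,
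\[
\frac{\zeta^2}{2\mu}\le\rate_T\le\frac{\zeta\min\{\gamma,\kappa\zeta\}}\mu\le\frac{\gamma^2}\mu\le\max\Big\{2\varepsilon,\ \frac{\suf^2(\varepsilon)}{\mu T}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $a_k\le1$, the condition defining $\gamma$ implies the one defining $\zeta$. The monotonicity of $B$ is clear. If $q\le x<\zeta$, then $q^2\sum_{b_k\le x}w_k<1$, so $B(q)>x$. The integrand of $\rate_T$ thus lies between $q$ and $\min\{\gamma,\kappa\zeta\}$.

For the last inequality, let $q^2=\max\{2\mu\varepsilon,\suf^2(\varepsilon)/T\}$. A client that contributes to the sum in \eqref{eq:old} has $b_k^2\le a_kq^2$, and it contributes at most $a_k^2\sigma_k^{-2}$. Hence $q$ satisfies the condition defining $\gamma$.
\end{proof}

We now describe the algorithm. For $j\ge0$, let
\[
q_j=2^{-j}\zeta,\qquad B_j=B(q_j),\qquad P_j=\min\{\gamma q_j,\kappa q_j^2\}.
\]
Let $J$ be the largest $j\ge1$ such that $B_j^2\le P_j$, with $J=0$ if there is none. Since $B_j\ge\zeta$ for $j\ge1$, we have $4^J\le\kappa$. Set
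\[
H=\mu P_J/q_J^2\in[\mu,\beta],\qquad h_j=\min\{\beta,8^{j-J}H\},\qquad L=\min\{j\ge J:h_j=\beta\}.
\]
Then $L\le\log_4\kappa+\log_8\kappa+1\le\log_2(2\kappa)$.

\begin{definition}[Collaboration schedule]\label{def:schedule}
The run consists of stages $j=0,\dots,L$. Stage $j\ge1$ has $n_j=\lceil14\kappa+2^{-|j-J|/2}T/24\rceil$ iterations, and stage $0$ has the remaining $n_0$ iterations. The weights of stage $j$ are
\[
\alpha_k\propto\begin{cases}
w_k\mathbf 1\{b_k\le\zeta\}&\text{if }j=0,\\
w_k\mathbf 1\{c_k\le1,\ b_k\le B_j\}&\text{if }1\le j\le J,\\
a_kw_k\mathbf 1\{b_k^2\le a_k\gamma^2\}&\text{if }J<j\le L.
\end{cases}
\]
Stage $j\ge1$ uses the step-size $7/(n_jm_j)$, where $m_j=\mu+h_j\sum_k\alpha_ka_k$. Stage $0$ makes $\lceil n_0/2\rceil$ steps of size $1/(2\beta)$, followed by steps of size $2/(\mu(t+4\kappa))$ for $t=1,\dots,\lfloor n_0/2\rfloor$.
\end{definition}

Stage $0$ locates $\theta^\star$ and ignores the constants $c_k$. The middle stages keep the clients with $c_k\le1$ and accept a \emph{growing} additive bias. The final stages use a cluster similar to the sufficient cluster of \cite{plsm}. Our main result is the following theorem, proved in Appendix~\ref{app:upper}.

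\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{a:reg}--\ref{a:het}, let $T\ge60\kappa\log_2(2\kappa)$. With the schedule of Definition~\ref{def:schedule}, \afo\ satisfies
\[
\E f(\theta^T)\le\varepsilon^0e^{-T/(20\kappa)}+C\,\rate_T .
\]
\end{theorem}

It differs from Theorem~2 of \cite{plsm} in the following ways.
\begin{itemize}
\item By Lemma~\ref{lem:compare}, after the transient phase, $\suf^2(\varepsilon)/(\mu\varepsilon)$ iterations suffice for an excess loss $O(\varepsilon)$. This saves a factor $\kappa$ for every heterogeneity profile and every criterion $\psi$.
\item The rate is smaller than $\gamma^2/\mu$ by a further factor of at least $\gamma/\zeta$, which can be arbitrarily large.
\item The bound holds at time $T$, with no condition that earlier iterates stay above a given precision.
\item The schedule uses $(b_k,c_k)$ and no exact gradient. The weights of \cite{plsm} use exact gradients. Their horizon-dependent step-size also uses $(b_k,c_k)$, while their decreasing step-size does not.
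\end{itemize}

\begin{remark}
The horizon need not be known. Dividing $T$ by $4$ at most doubles $\zeta$ and $\gamma$, and it turns $B(q)$ into $B(q/2)$. Hence $\rate_{T/4}\le4\rate_T$. Restarting with doubled horizons and reporting the last completed run therefore changes only the constants.
\end{remark}

The next theorem, proved in Appendix~\ref{app:lower}, shows that the rate is necessary. Let
\[
\Delta=\min\big(\{1\}\cup\{c_k-1:\ c_k>1,\ b_k>0\}\big).
\]
Thus $\Delta=1$ unless some client has both $b_k>0$ and $1<c_k<2$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d,T\ge1$, $\beta\ge\mu>0$, $\varepsilon^0>0$ and $(b_k,c_k,\sigma_k)_{k\in[N]}$. Consider a randomized algorithm that knows these constants and draws at most $T$ stochastic gradients from each client, at adaptively chosen points. There is an instance satisfying Assumptions~\ref{a:reg}--\ref{a:het} and $f(\theta^0)\le\varepsilon^0$ on which its output $\hat\theta$ satisfies
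\[
\E f(\hat\theta)\ge C^{-1}\min\{\varepsilon^0,\ \Delta\,\rate_T\}.
\]
\end{theorem}

\begin{corollary}[Minimax excess loss]
Suppose that $\Delta=1$, $T\ge60\kappa\log_2(2\kappa)$ and $\rate_T\le\varepsilon^0\le e^{T/(20\kappa)}\rate_T$. Then the minimax excess loss is $\asymp\rate_T$, and \afo\ attains it.
\end{corollary}

Momentum shortens the transient phase. The following result is proved in Appendix~\ref{app:acc}.

\begin{theorem}[Acceleration]\label{thm:acc}
Under Assumptions~\ref{a:reg}--\ref{a:het}, let $T\ge300\sqrt\kappa\ln(8\kappa)\log_2(2\kappa)$. There is an algorithm that uses at most $T$ aggregated gradients, with the weights of Definition~\ref{def:schedule}, and whose output satisfies
\[
\E f(\hat\theta)\le C\big(\kappa\varepsilon^0e^{-T/(72\sqrt\kappa)}+\rate_T\big).
\]
\end{theorem}

\section{Application to three heterogeneity regimes}\label{sec:application}

In each of the regimes below $\Delta=1$, so the rates are minimax.

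\paragraph{Moderate multiplicative heterogeneity.}
Suppose that all $c_k\le1/2$. Then $q=2\zeta$ satisfies the condition defining $\gamma$, and Lemma~\ref{lem:compare} gives $\rate_T\asymp\zeta^2/\mu$. If moreover $\sigma_k=\sigma$, then $\zeta^2/\mu\le\varepsilon$ holds exactly when
\[
T\ge\frac{\sigma^2}{\mu\varepsilon\,|\{k:b_k^2\le\mu\varepsilon\}|}.
\]
Even et al.\ conjectured that the optimal sample complexity depends linearly on $\sqrt\kappa$ \cite[arXiv version, Section~4]{even}. We find that the statistical term does not depend on $\kappa$. By Theorem~\ref{thm:acc}, $\sqrt\kappa$ enters only through an additive term that is logarithmic in $1/\varepsilon$.

\paragraph{A common minimizer.}
Let $b_k=0$ and $\sigma_k=\sigma$ for all $k$. Let $c_k=c$ for $k\ne i$, and write $N_c=1+(N-1)(1-c)_+^2$. Then $\zeta^2=\sigma^2/(NT)$, $\gamma^2=\sigma^2/(N_cT)$, and $B=\infty$ on $(0,\zeta)$. Hence
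\[
\rate_T\asymp\frac{\sigma^2}{\mu T}\min\Big\{\frac1{\sqrt{NN_c}},\ \frac\kappa N\Big\},
\qquad\text{whereas \eqref{eq:old} is at least}\qquad\frac{\sigma^2}{\mu T}\cdot\frac\kappa{N_c}.
\]
For $c\ge1$, the bound \eqref{eq:old} gains nothing from collaboration. The optimal speed-up over local training is in fact of order $\max\{\sqrt N,N/\kappa\}$, however large $c$ is.

\paragraph{An accurate but biased peer.}
Take a single peer with constants $b>0$ and $c$. Let its variance tend to $0$, and let $\sigma_i$ tend to $\infty$. Then $\zeta\to b$. If $c\le1$, then $B(q)\to b$ and $\gamma\to b/\sqrt{1-c}$. If $c>1$, both tend to $\infty$. Evaluating the integral, with $1/0=\infty$, gives
\[
\lim\rate_T\asymp\frac{b^2}\mu\Big(1+\ln\min\Big\{\kappa,\frac1{1-c}\Big\}\Big)\quad\text{if }c\le1,
\qquad\lim\rate_T\asymp\frac{\kappa b^2}\mu\quad\text{if }c\ge2.
\]
By comparison, this peer contributes to \eqref{eq:old} only if $c<1$ and $\varepsilon>b^2/(2\mu(1-c))$. The factor $1/(1-c)$ is thus replaced by its logarithm, and Theorem~\ref{thm:lower} shows that the logarithm is necessary.

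\paragraph{Choosing the weights online.}
Optimality is discussed in \cite{plsm} for $c_k=0$, with weights built from the discrepancies $d_k^t=\|\nabla R_k(\theta^{t-1})-\nabla f(\theta^{t-1})\|$. In that case these discrepancies can replace the constants $b_k$ in our schedule.

\begin{corollary}
Suppose that all $c_k=0$. Define $\zeta^t$ as $\zeta$, with $d_k^t$ in place of $b_k$. Then Theorem~\ref{thm:upper} holds for the weights $\alpha_k^t\propto w_k\mathbf 1\{d_k^t\le\zeta^t\}$, with step-sizes that depend only on $(\mu,\beta,T)$.
\end{corollary}

\begin{proof}
Here $\gamma=\zeta$, $J=0$, $H=\mu$ and $m_j=\mu+h_j$, so the step-sizes do not involve $(b_k)$. Since $d_k^t\le b_k$, we have $\zeta^t\le\zeta$. The aggregated gradient therefore has variance at most $T\zeta^2$ and mean $\nabla f(\theta^{t-1})+e$, with $\|e\|\le\zeta$. Taking $F=f+\ip e\cdot$ shows that every iteration has type $(1,\zeta,\sqrt T\zeta)$. The proof of Theorem~\ref{thm:upper} uses nothing else about the weights.
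\end{proof}

\section{Conclusion}\label{sec:conclusion}

For smooth and strongly convex losses, the value of collaboration is described by the rate $\rate_T$, and \afo\ attains this rate with $O(\log(2\kappa))$ changes of weights. The factor $\kappa$ in the earlier bound can be removed, and clients outside the sufficient cluster can give a polynomial speed-up.

\textbf{Broader impact.} This work is theoretical and reports no experiments. It suggests that a peer whose gradients differ greatly from the client's may still be valuable early in training, provided that its gradient at the client's optimum is small.

\textbf{Limitations and open directions.} First, if some client has $b_k>0$ and $1<c_k<2$, our upper and lower bounds differ by the factor $\Delta$. Second, for $c_k>0$ we need the heterogeneity constants, and we do not know whether the discrepancies at the iterates could replace them. Third, we do not improve the PL and non-convex results of \cite{plsm}. Finally, we have not optimized the universal constants.

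\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proofs}

We prove the descent lemma, then the upper bound, the lower bound and the accelerated bound.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Condition on the past and write $x=\theta^{t-1}$. Let $y$ attain $M_h(x)$, and let $g=\nabla f(y)=h(x-y)$. Using $y$ as a candidate in $M_h(\theta^t)$ gives
\[
\E M_h(\theta^t)\le M_h(x)-\eta\ip{\nabla F(x)}g+\frac{h\eta^2}2\big(\|\nabla F(x)\|^2+s^2\big).
\]
Let $U=\nabla F(x)-\nabla F(y)$. Cocoercivity and strong monotonicity of $\nabla F$ give
\[
\ip Ug\ge\frac h\beta\|U\|^2\qquad\text{and}\qquad\ip Ug\ge\frac\mu h\|g\|^2 .
\]
Since $\eta h\le\eta\beta\le1/2$, the first of these yields
\[
\frac{h\eta^2}2\|\nabla F(x)\|^2\le h\eta^2\|U\|^2+h\eta^2\|\nabla F(y)\|^2\le\frac\eta2\ip Ug+\frac\eta2\|\nabla F(y)\|^2 .
\]
Applying \eqref{eq:type} at $y$, we also have
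\[
\|\nabla F(y)\|^2-2\ip{\nabla F(y)}g=\|\nabla F(y)-g\|^2-\|g\|^2\le b^2-a\|g\|^2 .
\]
Substituting $\nabla F(x)=U+\nabla F(y)$ in the inner product and combining these bounds,
\begin{equation}\label{eq:onestep}
\E M_h(\theta^t)\le M_h(x)-\frac\eta2\Big(a+\frac\mu h\Big)\|g\|^2+\frac{\eta b^2}2+\frac{h\eta^2s^2}2 .
\end{equation}
Finally, convexity of $f$ gives
\begin{align*}
M_{h^-}(x)&\ge\min_z\Big\{f(y)+\ip g{z-y}+\frac{h^-}2\|x-z\|^2\Big\}\\
&=f(y)+\frac{\|g\|^2}h-\frac{\|g\|^2}{2h^-}=M_h(x)-\frac12\Big(\frac1{h^-}-\frac1h\Big)\|g\|^2 .
\end{align*}
By the definition of $h^-$, the last expression equals the first two terms on the right of \eqref{eq:onestep}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{A discrete form of the rate.}
The sequence $(B_j)$ is non-decreasing, and $P_j/4\le P_{j+1}\le P_j/2$. Hence, for $j\ge1$, we have $B_j^2\le P_j$ if and only if $j\le J$. Define
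\[
e_j=\min\{B_j^2,P_j\},\qquad S=\sum_{j=1}^{J+1}e_j=\sum_{j=1}^JB_j^2+P_{J+1}.
\]
We have $\mu\rate_T=\int_0^\zeta\min\{B(q)^2,\gamma q,\kappa q^2\}\,dq/q$. For $j\ge1$, this minimum is at most $\min\{B_j^2,4P_j\}$ on $[q_j,q_{j-1}]$ and at least $e_j/4$ on $[q_{j+1},q_j]$. Each of these intervals has mass $\ln2$ under $dq/q$, and $\sum_{j>J}P_j\le2P_{J+1}$. Therefore
\begin{equation}\label{eq:S}
S/6\le\mu\rate_T\le6S,\qquad P_J\le4S .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:hq}
h_jq_j^2=2^{j-J}\mu P_J\qquad(0\le j\le J).
\end{equation}
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}\le6$, we have $\sum_{j\ge1}n_j\le15\kappa L+T/4\le T/2$. Thus $n_0\ge T/2$. Let $x_j$ denote the iterate at the end of stage $j$.

\paragraph{Stage $0$.}
This is the standard two-phase analysis of SGD \cite{stich}, with a bias term. By \eqref{eq:abs} and the definition of $\zeta$, the iterations have type $(a,\zeta,s)$ with $s^2=T\zeta^2$ and some possibly negative $a$. Evaluating \eqref{eq:type} at $\theta^\star$ gives $\|\nabla F(\theta^\star)\|\le\zeta$. For $\eta\le1/\beta$, the map $x\mapsto x-\eta\nabla F(x)$ is $(1-\eta\mu)$-Lipschitz. Hence
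\[
\|x-\eta\nabla F(x)-\theta^\star\|^2\le\big((1-\eta\mu)\|x-\theta^\star\|+\eta\zeta\big)^2\le(1-\eta\mu)\|x-\theta^\star\|^2+\eta\mu\frac{\zeta^2}{\mu^2}.
\]
So $D_t=(\E\|\theta^t-\theta^\star\|^2-\zeta^2/\mu^2)_+$ satisfies $D_t\le(1-\eta_t\mu)D_{t-1}+\eta_t^2s^2$, and $D_0\le2\varepsilon^0/\mu$.

Let $n=\lfloor n_0/2\rfloor$, so that $n\ge T/5\ge4\kappa$, and write $D'_t=D_{n_0-n+t}$. The constant steps give
\[
D'_0\le e^{-n/(2\kappa)}D_0+\frac{s^2}{2\kappa\mu^2}.
\]
For the decreasing steps, put $r=t+4\kappa$. The recursion gives
\[
r(r-1)D'_t\le(r-1)(r-2)D'_{t-1}+4s^2/\mu^2 .
\]
Summing over $t$ yields $n^2D'_n\le16\kappa^2D'_0+4ns^2/\mu^2$. Therefore $D'_n\le e^{-n/(2\kappa)}D_0+6s^2/(\mu^2n)$, and
\[
\E\|x_0-\theta^\star\|^2\le\frac{2\varepsilon^0}\mu e^{-T/(10\kappa)}+\frac{31\zeta^2}{\mu^2}.
\]
Multiplying by $h_0/2$ and using \eqref{eq:hq},
\begin{equation}\label{eq:stage0}
\E M_{h_0}(x_0)\le\kappa\varepsilon^0e^{-T/(10\kappa)}+16P_J/\mu .
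\end{equation}

\paragraph{Stages $1,\dots,L$.}
These stages use only clients with $c_k\le1$, so we may take $a=\sum_k\alpha_ka_k\ge0$ in \eqref{eq:abs}. For a stage of type $(a,b,s)$, define its cost
\[
Q_j=\frac{b^2}{m_j}+\frac{h_js^2}{n_jm_j^2}.
\]
The only property of $n_j$ used to bound $Q_j$ is $T/n_j\le24\cdot2^{|j-J|/2}$.

For $j\le J$, the definition of $B_j$ allows $b=B_j$ and $s^2=Tq_j^2$. Since $m_j\ge\mu$, \eqref{eq:hq} gives
\[
\mu Q_j\le B_j^2+24\cdot2^{-|j-J|/2}P_J .
\]

For $j>J$, let $Z=\sum a_kw_k$ and $I=\sum a_k^2w_k$, where both sums run over $\{k:b_k^2\le a_k\gamma^2\}$. Then $I\ge\gamma^{-2}$ and $a=I/Z>0$. Moreover,
\[
\sum_k\alpha_kb_k^2\le a\gamma^2,\qquad\sum_k\alpha_k^2\sigma_k^2=TI/Z^2\le a^2T\gamma^2 .
\]
Such a stage exists only if $H<\beta$. In that case $P_J=\gamma q_J$, so $\gamma^2/H=P_J/\mu$. We also have $m_j\ge ah_j$ and $h_j\ge8^{j-J-1}H\ge2^{j-J-1}H$. Hence
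\[
\mu Q_j\le\Big(1+\frac T{n_j}\Big)\frac{\mu\gamma^2}{h_j}\le50\cdot2^{-|j-J|/2}P_J .
\]
Summing over the stages and using \eqref{eq:S},
\begin{equation}\label{eq:cost}
\sum_{j=1}^LQ_j\le\frac1\mu\Big(\sum_{j=1}^JB_j^2+300P_J\Big)\le C\rate_T .
\end{equation}

\paragraph{End of the proof.}
Theorem~\ref{thm:stage} gives $\E M_{h_j}(x_j)\le\E M_{h_{j-1}}(x_{j-1})+25Q_j$. Since $h_L=\beta$, Property~\ref{prop:env} and \eqref{eq:S}, \eqref{eq:stage0} and \eqref{eq:cost} give
\[
\E f(\theta^T)\le2\kappa\varepsilon^0e^{-T/(10\kappa)}+C\rate_T .
\]
The condition on $T$ implies $2\kappa e^{-T/(20\kappa)}\le1$, which gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Le Cam's two-point method \cite{tsybakov}. By translation, assume $\theta^0=0$. It suffices to treat $d=1$: for larger $d$, add $\frac\mu2\sum_{l\ge2}\theta_l^2$ to every loss, with no noise on these coordinates. We keep the notation $e_j$ and $S$ of Appendix~\ref{app:upper}. The bounds \eqref{eq:S} hold for every $T$.

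\paragraph{A gradient profile.}
Let $K=J+1$. For $1\le j\le K$, let
\[
p_j=2^{(K-j)/2}q_K=2^{-(K-j)/2}q_j .
\]
These numbers decrease with $j$, and $p_1\le\zeta/2$. Define
\[
v(p)=\frac{\kappa-1}{16\kappa}\sum_{j=1}^K\frac{e_j}{p_j}\Big(1-\frac p{p_j}\Big)_+\quad(p\ge0),\qquad G(p)=p_1-p+v(p)\quad(0\le p\le p_1).
\]
We need three facts.
\begin{enumerate}
\item[(i)] \emph{The function $v$ is non-increasing and $(\kappa-1)$-Lipschitz, and $0\le G\le2\gamma$.}

Indeed, $e_j\le4P_K$ for all $j\le K$, while $\sum_jp_j^{-1}\le4/q_K$ and $\sum_jp_j^{-2}\le2/q_K^2$. The Lipschitz bound follows from $P_K\le\kappa q_K^2$. Also $v\le P_K/q_K\le\gamma$ and $p_1\le\gamma$.

\item[(ii)] \emph{If $p\in[0,p_1]$ and $j$ is the largest index with $p\le p_j$, then $p^2+3pG(p)\le2B_j^2$.}

Indeed, $pv(p)\le\frac1{16}\sum_{l\le j}B_j^2\,p_j/p_l\le B_j^2/4$. Moreover $p(p_1-p)\le p_1^2/4$ and $p\le p_1\le B_j/2$.

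\item[(iii)] \emph{The area $A=\int_0^{p_1}G$ is at least $S/64$.}

Indeed, $A=p_1^2/2+(\kappa-1)S/(32\kappa)$, which settles the case $\kappa\ge2$. If $\kappa<2$, then $J=0$ and $S=P_1\le2p_1^2$.
\end{enumerate}

\paragraph{The two instances.}
Choose $\nu\in(0,\sqrt\Delta/20]$ such that
\[
\ell:=\frac{\nu^2A}\mu=\min\Big\{\varepsilon^0,\frac{\Delta A}{400\mu}\Big\}.
\]
For $x\in\R$ and $k\in[N]$, let
\[
u(x)=\nu\big(p_1+v(\mu x_+/\nu)\big),\qquad
t_k=\max_{0\le p\le p_1}\Big(p+G(p)-\sqrt{b_k^2/\nu^2+c_kG(p)^2}\Big)_+ .
\]
The instance $+$ is defined by
\[
(R_k^+)'(x)=\mu x-\min\{u(x),\nu t_k\},
\]
and the instance $-$ by $R_k^-(x)=R_k^+(-x)$. Client $k$ returns the derivative plus independent $\mathcal N(0,\sigma_k^2)$ noise, so Assumption~\ref{a:noise} holds. By symmetry, it suffices to check the other assumptions for the instance $+$.

By (i), $u$ is non-increasing and $(\beta-\mu)$-Lipschitz. The same holds for $\min\{u,\nu t_k\}$, which gives Assumption~\ref{a:reg}.

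For client $i$ we have $\nu t_i=\max u$, so $f'(x)=\mu x-u(x)$. The minimizer is $\delta=\nu p_1/\mu$. At a point $x=\nu p/\mu$ of $[0,\delta]$, we have $f'(x)=-\nu G(p)$ and $u(x)=\nu(p+G(p))$. The definition of $t_k$ then gives
\[
|(R_k^+)'(x)-f'(x)|=(u(x)-\nu t_k)_+\le\sqrt{b_k^2+c_kf'(x)^2}.
\]
When $x$ moves away from $[0,\delta]$, the left side stays constant and $|f'(x)|$ increases. So Assumption~\ref{a:het} holds on all of $\R$.

Finally, $f(0)=\nu^2A/\mu=\ell\le\varepsilon^0$, and $f(x)\ge\ell$ for all $x\le0$.

\paragraph{The instances are hard to distinguish.}
We claim that $\sum_kw_kt_k^2\le73$. For each client with $t_k>0$, fix a point $p$ attaining the maximum in $t_k$, and write $G=G(p)$. We split these clients into three groups.

\emph{Group 1: $c_k>1$.} The Cauchy--Schwarz inequality gives
\[
\sqrt{b_k^2/\nu^2+c_kG^2}\ge G+\frac{b_k}\nu\sqrt{1-1/c_k}\ge G+b_k ,
\]
because $1-1/c_k\ge\Delta/2$ when $b_k>0$. Hence $t_k\le\zeta/2$ and $b_k\le\zeta/2$. By minimality of $\zeta$, this group contributes less than $1$.

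The remaining clients have $c_k\le1$. Since $1-\sqrt{c_k}\le a_k$ and $t_k>0$, they satisfy
\begin{equation}\label{eq:tk}
t_k\le p+a_kG,\qquad b_k^2<\nu^2\big(p^2+2pG+a_kG^2\big).
\end{equation}

\emph{Group 2: $c_k\le1$ and $p\le a_kG$.} By \eqref{eq:tk} and (i), we have $t_k\le4a_k\gamma$ and $b_k^2\le16\nu^2a_k\gamma^2\le a_k(\gamma/2)^2$. By minimality of $\gamma$, this group contributes at most
\[
64\,(\gamma/2)^2\sum_{k:\,b_k^2\le a_k(\gamma/2)^2}a_k^2w_k<64 .
\]

\emph{Group 3: $c_k\le1$ and $p>a_kG$.} Let $j$ be the index in (ii). By \eqref{eq:tk}, we have $t_k\le2p_j$ and $b_k^2<\nu^2(p^2+3pG)$, so $b_k<B_j$. By minimality of $B_j$, we have $q_j^2\sum_{c_k\le1,\,b_k<B_j}w_k<1$, and this also holds when $B_j=\infty$. This group therefore contributes at most $\sum_{j\le K}4p_j^2/q_j^2\le8$. The claim follows.

At any point, the derivatives of $R_k^+$ and $R_k^-$ differ by at most $2\nu t_k$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the whole interaction under the two instances. The chain rule gives
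\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\sum_kT\,\frac{(2\nu t_k)^2}{2\sigma_k^2}\le146\,\nu^2\le\frac12 .
\]
By Pinsker's inequality, $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge1/2$. On one of the two instances, the expected excess loss is thus at least $\ell/4$. By (iii) and \eqref{eq:S}, $A\ge\mu\rate_T/384$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

We replace each stage by one inexact proximal step.

\paragraph{The inner solver.}
We use the following result of Ghadimi and Lan \cite{gl1}. Let $\Phi$ be $\rho$-strongly convex and $\Lambda$-smooth, with minimizer $z$, and suppose that its stochastic gradients are unbiased with variance at most $s^2$. Then $t$ iterations of their algorithm AC-SA, started at $x$ and given only $\rho$ and $\Lambda$, return a point $x'$ such that
\[
\E\Phi(x')-\Phi(z)\le\frac{8\Lambda\|x-z\|^2}{t^2}+\frac{8s^2}{\rho t}.
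\]
We restart this method, as in \cite{gl2}. Suppose that $\Lambda/\rho\le\kappa$, and let $t_0=\lceil8\sqrt\kappa\rceil$. A run of length $t\ge t_0$ gives
\[
\E\|x'-z\|^2\le\frac14\|x-z\|^2+\frac{16s^2}{\rho^2t}.
\]
Given a budget $n\ge36\sqrt\kappa$, make $\lfloor n/(2t_0)\rfloor$ runs of length $t_0$. Then make runs of lengths $2t_0,4t_0,\dots$, as long as the length is at most $n/4$. This uses at most $n$ gradients. By induction, the accumulated noise term after a run of length $t$ is at most $32s^2/(\rho^2t)$. The last length exceeds $n/8$, so the output $x^+$ satisfies
\begin{equation}\label{eq:solver}
\E\|x^+-z\|^2\le e^{-n/(36\sqrt\kappa)}\|x-z\|^2+\frac{256s^2}{\rho^2n}.
\end{equation}

In Definition~\ref{def:schedule}, replace $14\kappa$ by $72\sqrt\kappa\ln(8\kappa)$. The condition on $T$ still gives $n_0\ge T/2$, and \eqref{eq:cost} still holds. In a stage of type $(a,b,s)$, let $F=\sum_k\alpha_kR_k$, and let $\theta_F$ be its minimizer. Evaluating \eqref{eq:type} at $\theta^\star$ gives $\|\theta_F-\theta^\star\|\le b/\mu$.

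\paragraph{Stage $0$.}
Apply the solver to $\Phi=F$, starting from $\theta^0$. Here $b=\zeta$, $s^2=T\zeta^2$ and $\|\theta^0-\theta_F\|^2\le4\varepsilon^0/\mu+2\zeta^2/\mu^2$. By \eqref{eq:solver} and \eqref{eq:hq},
\begin{equation}\label{eq:acc0}
\E M_{h_0}(x_0)\le h_0\Big(\E\|x_0-\theta_F\|^2+\frac{\zeta^2}{\mu^2}\Big)\le4\kappa\varepsilon^0e^{-T/(72\sqrt\kappa)}+\frac{CP_J}\mu .
\end{equation}

\paragraph{Stage $j\ge1$.}
Condition on $x=x_{j-1}$, and write $h=h_{j-1}$ and $h'=h_j$. Set $\lambda=ah$ if $ah'>\mu$, and $\lambda=\mu/3$ otherwise. In both cases $\lambda\ge m_j/16$. Let $\Pi(x')$ denote the minimizer of $F+\frac\lambda2\|\cdot-x'\|^2$. We obtain $x_j$ by applying the solver to $F+\frac\lambda2\|\cdot-x\|^2$, starting from $x$, with budget $n_j$. Its target is $z=\Pi(x)$.

We first show that
\begin{equation}\label{eq:prox}
M_{2h'}(z)\le M_h(x)+\frac{b^2}{2\lambda}.
\end{equation}
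Let $y$ attain $M_h(x)$. Inequality \eqref{eq:type} implies $2\ip{\nabla F}{\nabla f}\ge a\|\nabla f\|^2-b^2$. For any $x'$, the point $z'=\Pi(x')$ equals $x'-\nabla F(z')/\lambda$. With $g'=\nabla f(z')$, convexity therefore gives
\begin{equation}\label{eq:prox2}
f(z')-f(y)\le\ip{g'}{z'-y}\le\ip{g'}{x'-y}-\frac a{2\lambda}\|g'\|^2+\frac{b^2}{2\lambda}.
\end{equation}
If $ah'>\mu$, take $x'=x$. Young's inequality gives $f(z)\le M_h(x)+b^2/(2\lambda)$, which implies \eqref{eq:prox}. Otherwise take $x'=y$, which gives $f(\Pi(y))\le f(y)+b^2/(2\lambda)$. In this case $\Pi$ is Lipschitz with constant $\lambda/(\lambda+\mu)=1/4$. Hence $h'\|z-\Pi(y)\|^2\le\frac h2\|x-y\|^2$, and using $\Pi(y)$ as a candidate in $M_{2h'}(z)$ proves \eqref{eq:prox}.

It remains to account for the error of the solver. We have $M_{h'}(x_j)\le M_{2h'}(z)+h'\|x_j-z\|^2$. Comparing $z$ with $\theta_F$ in the definition of $\Pi(x)$ gives
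\[
\|x-z\|\le\|x-\theta_F\|\le\|x-\theta^\star\|+b/\mu .
\]
By Property~\ref{prop:env} and $h'\le\min\{8h,\beta\}$, it follows that
\[
h'\|x-z\|^2\le64\kappa M_h(x)+2\kappa b^2/\mu .
\]
The exponential factor in \eqref{eq:solver} is at most $(8\kappa)^{-2}$. Also $m_j\le2\beta$ and $\rho=\mu+\lambda\ge m_j/16$. Together with \eqref{eq:prox}, these bounds give
\[
\E M_{h_j}(x_j)\le\Big(1+\frac1\kappa\Big)\E M_{h_{j-1}}(x_{j-1})+CQ_j .
\]
Since $L\le\log_2(2\kappa)\le2\kappa$, we have $(1+1/\kappa)^L\le e^2$. The theorem follows for $\hat\theta=x_L$ from \eqref{eq:S}, \eqref{eq:cost}, \eqref{eq:acc0} and $f\le2M_\beta$. \qed

\end{document}
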